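# Neuron complexity of integer networks with box activation: a staircase law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao, Zhou and Yan proposed to enlarge a target function by a coefficient $M$ and approximate it by an integer network, using a box activation when there are $d\ge2$ inputs. We determine how far the number of neurons in this model can be reduced. Let $f\in C^{d+1}[0,1]^d$ with $\partial_1\cdots\partial_df\not\equiv0$, and let $M\to\infty$. For a fixed uniform error $E$ with $k/2<E<(k+1)/2$, where $k\ge1$ is an integer, the least number of neurons needed for $Mf$ is $M^{\beta_{k,d}}$ up to a power of $\log M$. The exponent is the solution of a covering problem for the simplex. For $d=2$ the exact order is $M^{1+1/k}$. In every dimension $d\ge2$ the exact order is $M^d$ for $1/2<E\le1$, and it falls to $M^{d-\lfloor d^2/4\rfloor/d}$ for $1<E<3/2$. The lower bounds allow any number of bits. For two inputs and $\partial_1\partial_2f\ne0$ almost everywhere, we also find the staircase for the $L^2$ error.

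**Keywords:** Artificial neural networks, Complexity, Integer weights, Lower bounds, Discrepancy.

## 1. Introduction

Networks of threshold neurons go back to McCulloch and Pitts [12], and theorems such as Cybenko's [7] show that one hidden layer can approximate any continuous function on a cube. These theorems use real parameters, whereas fixed-point hardware stores integers. For deep networks, the cost of limited precision has been studied by Güntürk and Li [11] and by Ou, Schenkel and Bölcskei [13].

Bao, Zhou and Yan [2] considered one hidden layer whose weights, thresholds and gains are all integers. In one variable they reached uniform error at most 1 under a Lipschitz condition, and counted the neurons used. To improve the signal-to-noise ratio they suggested replacing the target $f$ by a large multiple $Mf$. For $d$ variables they introduced a neuron that is the indicator of a box. Carried out cell by cell, their construction needs about $M^d$ neurons. We ask whether this number can be improved for a smooth target.

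With real gains it can be improved greatly. Sparse grids [4,17] give any fixed error with $O(M(\log M)^{2d-2})$ boxes. The closest lower bounds come from discrepancy theory and concern $f=x_1\cdots x_d$. Roth's theorem [15], in Chen's form for arbitrary weights [5], requires $cM(\log M)^{(d-1)/2}$ boxes. Further work on discrepancy, for equal weights [3,16] or for the worst target measure [19], concerns the power of the logarithm. We know of no earlier bound showing that integer gains cost a power of $M$ for such a target.

For $f\in C^{d+1}[0,1]^d$ with $\partial_1\cdots\partial_df\not\equiv0$, we will show:

(i) At the tolerance 1 used in [2], the order $M^d$ cannot be improved. At every larger tolerance it can be improved by a power of $M$.

(ii) The optimal exponent is constant between consecutive multiples of $1/2$ in the tolerance, and on each such interval it is given by a covering problem.

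(iii) For two inputs and $\partial_1\partial_2f\neq0$ almost everywhere, the $L^2$ error has the same exponents, with jumps at $\sqrt{k/12}$.

Statement (ii) also holds for every nonconstant real analytic $f$, with a covering problem that depends on which variables interact.

The construction combines two known ideas: Boolean sums of projections [9], and the addition of a few separately rounded tables, as in multipartite table methods [8]. The main point is the lower bound, which shows that no arrangement of overlapping boxes has a better exponent.

Section 2 gives the definitions. Section 3 states and proves the results. Section 4 summarizes them and lists what remains open.

## 2. Preliminaries

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, $e(t)=\exp(2\pi it)$, and logarithms have base 2. Norms and integrals are over $[0,1]^d$ unless stated otherwise, and $\|\cdot\|_\infty$ is the essential supremum. For $S\subset[d]$ put $\partial_S=\prod_{l\in S}\partial_l$.

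The target $f$ and the tolerance $E$ are fixed, and $M$ is a sufficiently large real number. Positive constants $c,C$ never depend on $M$ or on the network, and $\asymp$ means equality up to such constants.

**Definition 1.** *Let $\sigma$ be the indicator of $[0,1]^d$. A box network with $N$ neurons is a function*
$$G(x)=\sum_{i=1}^N\alpha_i\,\sigma(w_{1i}x_1-\theta_{1i},\dots,w_{di}x_d-\theta_{di}).\tag{1}$$
*It is an integer network if all its parameters are integers. It is integer-valued if its parameters are real and $G(x)\in\mathbb Z$ almost everywhere on the cube.*

This is the model (40)–(41) of [2]. Each neuron is the indicator of a product of intervals. Our constructions are integer networks, while our lower bounds hold for all integer-valued networks. The latter class is preserved when we restrict to a subcube, rescale it, or reflect coordinates.

**Definition 2.** *$N_p(F,E)$ is the least number of neurons of an integer network $G$ with $\|G-F\|_p\le E$.*

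**Definition 3.** *For a nonconstant $f\in C^{d+1}[0,1]^d$, let $K(f)$ be the family of nonempty $S\subset[d]$ with $\partial_Sf\not\equiv0$. We call $f$ admissible if there is a point at which all $\partial_Sf$, $S\in K(f)$, are nonzero. We call $f$ full if $[d]\in K(f)$.*

Nonconstant real analytic functions are admissible. So are full functions, because no $\partial_Sf$ can vanish on a nonempty open subset of $\{\partial_{[d]}f\ne0\}$.

For $r,s\in[0,\infty)^d$ write $|r|=\sum_lr_l$ and $\operatorname{supp}r=\{l:r_l>0\}$. We say that $s$ dominates $r$, and write $r\le s$, if $r_l\le s_l$ for all $l$. A family of vectors covers a set if each point of the set is dominated by one of them.

**Definition 4.** *Let $\Delta(f)=\{r:|r|=1,\ \operatorname{supp}r\in K(f)\}$. For an integer $k\ge1$, the covering exponent is*
$$\beta_k(f)=\min\Big\{\max_j|s^j|\ :\ s^1,\dots,s^k\text{ cover }\Delta(f)\Big\}.\tag{2}$$
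*For full $f$, the set $\Delta(f)$ is the whole simplex $\Delta$, and we write $\beta_{k,d}$.*

One may assume $s^j\in[0,1]^d$, so the minimum exists by compactness. Clearly $\beta_k(f)\ge1$.

**Definition 5.** *A set $\Gamma\subset\Delta(f)$ is a $k$-witness if it cannot be covered by $k$ vectors that all satisfy $|s^j|<\beta_k(f)$.*

The set $\Delta(f)$ is always a witness. A finite witness will remove the logarithm from the lower bound.

**Definition 6.** *For an integer $t\ge0$, the operator $A_l^t$ averages a function in the variable $x_l$ over the dyadic intervals of length $2^{-t}$. We put $A_l^\infty=I$. For $r\in\mathbb Z_{\ge0}^d$, a function $g$ is $r$-flat if $A_l^{r_l}g=g$ for at least one $l\in\operatorname{supp}r$.*

These operators are commuting orthogonal projections in $L^2$ and contractions in $L^\infty$, and $A_l^tA_l^{t'}=A_l^{\min(t,t')}$. Moreover,
$$\Big\|\prod_{l\in S}(I-A_l^{t_l})f\Big\|_\infty\le2^{-\sum_{l\in S}t_l}\,\|\partial_Sf\|_\infty.\tag{3}$$
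Indeed, each value of the function on the left is an average of oriented integrals of $\partial_Sf$ over boxes with sides at most $2^{-t_l}$.

## 3. Main results

We begin with the values of the exponent.

**Lemma 1.** *We have*
$$\beta_{1,d}=d,\qquad\beta_{2,d}=d-\frac{\lfloor d^2/4\rfloor}{d},\qquad\beta_{k,2}=1+\frac1k,\tag{4}$$
*and in these three cases there is a finite witness. In general $\beta_{k,d}\ge1+k^{-1/(d-1)}$, and $\beta_{k,d}\le1+(d-1)/q$ for every integer $q\ge1$ with $\binom{q+d-2}{d-1}\le k$.*

*Proof.* If $|s|\ge1$, the points of $\Delta$ dominated by $s$ lie in a translate of $-(|s|-1)\Delta$. Comparing volumes gives the general lower bound.

For $r\in\Delta$, the integers $\max(\lceil qr_l\rceil-1,0)$ have sum at most $q-1$. Hence $\Delta$ is covered by the vectors $(t_1+1,\dots,t_d+1)/q$ with $t\in\mathbb Z_{\ge0}^d$ and $|t|=q-1$. This gives the general upper bound.

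For $k=1$, the unit vectors force $|s|\ge d$. For $d=2$, two of the $k+1$ points $(i/k,1-i/k)$ must be dominated by the same $s$, which forces $|s|\ge1+1/k$. Both values agree with the general upper bound.

Let $k=2$, and split $[d]$ into parts of sizes $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Let $s^1$ equal $a/d$ on the first part and 1 elsewhere. Let $s^2$ equal $b/d$ on the second part and 1 elsewhere. A point of $\Delta$ dominated by neither would have two coordinates with sum greater than 1. So $\beta_{2,d}\le d-ab/d$.

Conversely, suppose $s^1,s^2$ cover $\Gamma=\Delta\cap d^{-1}\mathbb Z^d$. By decreasing coordinates we may assume that they lie in $[0,1]^d\cap d^{-1}\mathbb Z^d$. The sets $X_j=\{l:s^j_l<1\}$ are disjoint, since the unit vectors are covered. If $X_j$ is empty then $|s^j|=d$, so assume both are nonempty, and put $u_j=d\max_l(1-s^j_l)$.

If $u_1+u_2\ge d+2$, some point of $\Gamma$ exceeds each $s^j$ in the smallest coordinate of $s^j$, which is impossible. Since $|X_1|+|X_2|\le d$, it follows that $u_j\le d-|X_j|$ for some $j$. For this $j$,
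$$d-|s^j|\le|X_j|(d-|X_j|)/d\le ab/d.\qquad\square$$

Next we construct the network. It is a sum of $k$ rounded tables, one for each vector of an optimal covering.

**Theorem 1.** *Let $f\in C^{d+1}[0,1]^d$ be nonconstant, let $k\ge1$, and let $E>k/2$. Then*
$$N_\infty(Mf,E)\le CM^{\beta_k(f)},\tag{5}$$
*and $\log M+O(1)$ bits per parameter suffice.*

*Proof.* Take optimal $s^1,\dots,s^k\in[0,1]^d$ in (2) and an integer $a\ge0$. Put
$$t_{jl}=\lceil s^j_l\log M\rceil+a,\qquad P_j=\prod_lA_l^{t_{jl}},\qquad F_j=P_j\prod_{i<j}(I-P_i)(Mf).$$
By telescoping,
$$Mf-\sum_jF_j=\prod_j(I-P_j)(Mf),\qquad I-P_j=\sum_l(I-A_l^{t_{jl}})\prod_{l'<l}A_{l'}^{t_{jl'}}.$$
Substituting the second identity into the first gives one term for each map $\chi:[k]\to[d]$. Let $S$ be the image of $\chi$, and for $l\in S$ let $b_l=\max\{s^j_l:\chi(j)=l\}$. The term is a contraction applied to
$$\prod_{l\in S}\big(I-A_l^{\lceil b_l\log M\rceil+a}\big)(Mf).$$

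If $S\notin K(f)$, this vanishes by (3). If $S\in K(f)$, then $\sum_{l\in S}b_l\ge1$. Otherwise some $r\in\Delta(f)$ with support $S$ would have $r_l>b_l$ for all $l\in S$, and no $s^j$ would dominate it. Hence (3) gives
$$\Big\|Mf-\sum_jF_j\Big\|_\infty\le d^k\,2^{-a}\max_S\|\partial_Sf\|_\infty.\tag{6}$$
Fix $a$ so that this is at most $E-k/2$. Then $G=\sum_j\operatorname{round}(F_j)$ has error at most $E$.

The function $F_j$ is constant on the cells of a grid with at most $2^{d(a+1)}M^{|s^j|}$ cells. Up to a null set, each cell is one neuron with weights $2^{t_{jl}}$ and integer thresholds. All weights, thresholds and gains are $O(M)$. $\square$

The lower bound needs three lemmas. The first says that a function with short range must correlate with its own phase. It is a dual form of the classical fact that the Strang–Fix conditions [18] of order $k+1$ require a support of length at least $k+1$ (see [14]). The same conditions appear in the theory of dithered quantizers [10].

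**Lemma 2.** *Let $E<(k+1)/2$. There is $c_0=c_0(k,E)>0$ such that every real measurable $D$ with $\|D\|_\infty\le E$ satisfies*
$$\Big|\int D^je(nD)\Big|\ge c_0\tag{7}$$
*for some $j\in\{0,\dots,k\}$ and some integer $n\ne0$.*

*Proof.* Put $t_i=i-(k+1)/2$ for $i\in\mathbb Z$, and $R(t)=\prod_{i=1}^k(t-t_i)$. Let $\varphi$ be smooth, with integral 1 and support in $|u|<(k+1)/2-E$. Define
$$\Psi(t,z)=\sum_{i\in\mathbb Z}\varphi^{(k)}(z-t_i)\,R(t-z+t_i).$$
This is a polynomial of degree at most $k$ in $t$, with coefficients that are smooth and 1-periodic in $z$. Integrating by parts $k$ times, we find that its mean in $z$ is
$$\int_{\mathbb R}\varphi^{(k)}(u)R(t-u)\,du=k!.$$

For $|t|\le E$ we have $\Psi(t,t)=0$, because $R(t_i)=0$ for $1\le i\le k$ and $\varphi^{(k)}(t-t_i)=0$ for all other $i$. Expanding the coefficients in Fourier series, we obtain
$$k!+\sum_{j=0}^k\sum_{n\ne0}a_{jn}t^je(nt)=0\quad(|t|\le E),\qquad\sum_{j,n}|a_{jn}|<\infty.$$
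Substitute $t=D(x)$ and integrate. $\square$

The second lemma says that products of flat functions cannot follow the phase of $Mf$. It uses the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy [1]. Related oscillatory integrals are studied in [6].

**Lemma 3.** *Let $0\ne r\in\mathbb Z_{\ge0}^d$ and $S=\operatorname{supp}r$. Suppose $f\in C^{d+1}[0,1]^d$ and $\partial_Sf$ has no zero. If $g$ is a finite product of $r$-flat functions of modulus at most 1, then for every integer $n\ne0$,*
$$\Big|\int g\,e(nMf)\Big|\le C\,(M2^{-|r|})^{-\kappa},\qquad\kappa=2^{-d-1},\tag{8}$$
*where $C$ depends only on $f$.*

*Proof.* We may assume $S=[m]$ and $\lambda:=M2^{-|r|}\ge1$. Fix the variables outside $S$ and a dyadic box $J=J_1\times\dots\times J_m$ with $|J_l|=2^{-r_l}$. It suffices to bound the average over $J$.

On $J$ we can group the factors as $g=g_1\cdots g_m$, where $|g_l|\le1$ and $g_l$ does not depend on $x_l$. Apply the Cauchy–Schwarz inequality once for each $l$. The $l$th application doubles the variable $x_l$ and removes all copies of $g_l$. The result is
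$$\Big|\operatorname*{avg}_J\,g\,e(nMf)\Big|^{2^m}\le\Big|\operatorname*{avg}_{x,y\in J}e(\Phi)\Big|,\qquad\Phi=nM\int_{x_1}^{y_1}\!\cdots\int_{x_m}^{y_m}\partial_Sf.$$

Put $u=\prod_{l=2}^m|y_l-x_l|/|J_l|$ and $\tau=|n|\lambda u/|J_1|$. Since $\partial_Sf$ has constant sign and is bounded away from zero, $|\partial_{y_1}\Phi|\ge c\tau$. Also $|\partial_{y_1}^2\Phi|\le C\tau$. One integration by parts bounds the average of $e(\Phi)$ over $y_1$ by
$$\min\big(1,C/(\lambda u)\big)\le C(\lambda u)^{-1/2}.$$
The average of $u^{-1/2}$ is bounded in terms of $d$. Taking the $2^m$th root gives (8). $\square$

The third lemma splits a function according to scale. It uses Roth's observation [15] that most sufficiently small dyadic boxes are empty.

Let $T\subset\mathbb Z_{\ge0}$ be finite with $0\in T$. Let $t^+$ be the successor of $t$ in $T$, with $t^+=\infty$ for the largest element. Define
$$B_l^0=A_l^{0^+},\qquad B_l^t=A_l^{t^+}-A_l^t\quad(t>0),\qquad B^s=\prod_lB_l^{s_l}\quad(s\in T^d).$$
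The $B^s$ are mutually orthogonal projections with sum $I$. Each has norm at most $2^d$ on $L^\infty$.

**Lemma 4.** *Let $G$ be a box network with $N$ neurons, let $D=G-Mf$, and let $s\in T^d$.*

*(a) If $r\in T^d$ and $r\not\le s$, then $B^sD$ is $r$-flat.*

*(b) Outside a set of measure at most $2^dN2^{-|s|}$, we have $|B^sD|\le CM2^{-|s|}$, where $C$ depends only on $f$.*

*Proof.* If $r_l>s_l$, then $l\in\operatorname{supp}r$ and $r_l\ge s_l^+$. So $A_l^{r_l}B^s=B^s$, which proves (a).

For $t>0$ we have $B_l^t=A_l^{t^+}(I-A_l^t)$. Hence $\|B^sf\|_\infty\le C2^{-|s|}$ by (3). Applied to the indicator of an interval, $B_l^t$ gives a function supported in at most two dyadic intervals of length $2^{-t}$. Each neuron is a product of such indicators, so $B^sG$ is supported in a set of measure at most $2^dN2^{-|s|}$. This proves (b). $\square$

We can now show that the exponent in Theorem 1 cannot be lowered while the tolerance stays below $(k+1)/2$.

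**Theorem 2.** *Let $f$ be admissible, let $k\ge1$, and let $E<(k+1)/2$. Every integer-valued box network $G$ with $\|G-Mf\|_\infty\le E$ has*
$$N\ge cM^{\beta_k(f)}(\log M)^{-C}\tag{9}$$
*neurons. If there is a finite $k$-witness, then $N\ge cM^{\beta_k(f)}$.*

*Proof.* Restrict to a small subcube and rescale it, so that no $\partial_Sf$ with $S\in K(f)$ has a zero. This does not change $K(f)$. Write $\beta=\beta_k(f)$.

Choose $l$ with $\{l\}\in K(f)$. Almost every line parallel to the $l$th axis splits into at most $2N+1$ intervals on which $G$ is constant. Each has length at most $C/M$, since $|\partial_lf|\ge c$. Thus $N\ge cM$, and $N+M\le CN$.

Let $\Gamma$ be a $k$-witness, and let $h\in[1,\log M]$ be chosen later. Take
$$T=\{0\}\cup\{\lceil h\rho_l\rceil:\rho\in\Gamma,\ l\in[d]\}.$$
Then $T$ has at most $\Lambda:=\min(2+\log M,\ 1+d\,\#\Gamma)$ elements. Put
$$D=G-Mf,\qquad D_0=\sum_{s\in T^d,\ |s|<\beta h}B^sD.$$
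Since $\|B^sD\|_\infty\le2^dE$, Lemma 4(b) gives $\|B^sD\|_1\le CN2^{-|s|}$. Therefore
$$\|D_0\|_\infty\le C\Lambda^d,\qquad\|D-D_0\|_1\le C\Lambda^dN2^{-\beta h}.$$
Take $j$ and $n$ from Lemma 2. As $j\le k$,
$$\|D^j-D_0^j\|_1\le C\Lambda^{dk}N2^{-\beta h}.\tag{10}$$

Now expand $D_0^j$ into at most $\Lambda^{dk}$ products $(B^{s^1}D)\cdots(B^{s^j}D)$, and fix one of them. There are at most $k$ vectors $s^i/h$, and each has $|s^i/h|<\beta$. So some $\rho\in\Gamma$ is dominated by none of them. The vector $r=(\lceil h\rho_l\rceil)_l\in T^d$ satisfies
$$\operatorname{supp}r\in K(f),\qquad|r|\le h+d,\qquad r\not\le s^i\ \text{ for all }i.$$
By Lemma 4(a), every factor of the product is $r$-flat.

Since $G$ is integer-valued, $e(nD)=e(-nMf)$ almost everywhere. This is the only use of integrality in the proof. Applying Lemma 3 to each product, with its own $r$, gives
$$\Big|\int D_0^j\,e(nD)\Big|\le C\Lambda^{dk}(M2^{-h})^{-\kappa}.\tag{11}$$

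By (7), (10) and (11), there is a constant $C_1\ge c_0$, independent of $h$, such that
$$c_0\le C_1\Lambda^{dk}\big(N2^{-\beta h}+(M2^{-h})^{-\kappa}\big).$$
Define $h$ by $2^h=M(2C_1\Lambda^{dk}/c_0)^{-1/\kappa}$. For large $M$ it lies in $[1,\log M]$. The second term then contributes $c_0/2$, so
$$N\ge c\Lambda^{-dk}2^{\beta h}\ge c\Lambda^{-C}M^\beta.$$
Taking $\Gamma=\Delta(f)$ gives (9). If $\Gamma$ is finite, then $\Lambda$ is bounded. $\square$

For example, $f=x_1+\dots+x_d$ is admissible and $\Delta(f)$ consists of the unit vectors. So this target needs $\asymp M^{\lceil d/k\rceil}$ neurons when $k/2<E<(k+1)/2$.

The tolerance $E=1$ of [2] lies exactly between the first two steps, and Theorems 1 and 2 do not decide it. We next show that for full targets it belongs to the expensive step.

**Theorem 3.** *Let $f$ be full. Every integer-valued box network $G$ with $\|G-Mf\|_\infty\le1$ has at least $cM^d$ neurons.*

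*Proof.* After restricting, rescaling and reflecting, we may assume that $\partial_{[d]}f$ has no zero and that $0<a\le\partial_lf\le b$ for all $l$. Up to a null set, $G$ is a linear combination of at most $2^dN$ functions $\prod_l\mathbf 1[x_l>p_l]$.

Let $L$ be a large constant, and suppose $2^dN<\lfloor M/L\rfloor^d$. Then some open cube of side $L/M$ contains none of the points $p$. Rescale this cube to $Q=(0,L)^d$, and let $F$ be $Mf$ in the new coordinates. Thus $a\le\partial_lF\le b$.

The coordinate hyperplanes through the points $p$ divide $Q$ into open cells. On each cell $G$ is an integer constant within distance 1 of $F$. Call a point generic if it lies in a cell. The mixed difference of a function over a box is the alternating sum of its values at the corners, with sign $+$ at the upper corner. On $Q$ each product above is independent of some variable. Hence the mixed difference of $G$ vanishes over every box in $Q$ with generic corners.

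*Case $d=2$.* Here $G=G_1(x_1)+G_2(x_2)$ on $Q$. Each $G_l$ increases by at least $aL-2$ across $Q$, through integer jumps of size at most 2. For large $L$, each has at least two upward jumps.

Where two upward jump lines cross, two of the surrounding values of $G$ differ by at least 2, and both are within 1 of $F$. So $F$ is an integer at the crossing. Four crossings form a rectangle over which the mixed difference of $F$ is an integer. But this difference is the integral of $\partial_1\partial_2F$, which is nonzero and has modulus at most $CL^2/M$. This is impossible for large $M$.

*Case $d\ge3$.* Let $n$ be the integer part of $F$ at the centre of $Q$, and put $H=\max(G-n,0)$. At generic points, integrality gives
$$H=G-n\ \text{ where }F>n,\qquad H=0\ \text{ where }F<n.\tag{12}$$
For a vertex $v\in Q$ of the subdivision, let $\mu(v)\in\mathbb Z$ be the mixed difference of $H$ over a very small box around $v$. The mixed difference of $H$ over any box with generic corners is the sum of $\mu(v)$ over the vertices inside it. Since $0\le H\le CL$,
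$$\sum_v\mu(v)\le CL.\tag{13}$$

If $F(v)\ne n$, then $\mu(v)=0$ by (12). If $F(v)=n$, every cell around $v$ except the upper one contains points with $F<n$, so $H$ vanishes on those cells. In both cases $\mu(v)\ge0$.

Suppose $F(y)=n$ and $y$ is at least a sufficiently large constant distance from $\partial Q$. Choose a generic $x$ with $1/a\le x_l-y_l\le2/a$ for all $l$. Then $n+d\le F(x)\le n+2db/a$, so $H(x)\ge1$. Take a cube with generic corners, upper corner $x$, and side slightly larger than $2db/a^2$. At its other corners $F<n$, so the mixed difference of $H$ over it is $H(x)\ge1$. Hence there is a vertex with $\mu(v)\ge1$ at a distance from $y$ bounded in terms of $a,b,d$.

The surface $\{F=n\}$ contains a graph over a $(d-1)$-dimensional cube of side $cL$, at distance at least $L/4$ from $\partial Q$. Choosing well separated points $y$ on it gives $\sum_v\mu(v)\ge cL^{d-1}$. The constants here and in (13) do not depend on $L$, so this is a contradiction for large $L$.

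In both cases we conclude that $N\ge2^{-d}\lfloor M/L\rfloor^d$. $\square$

For full $f$, Lemma 1 and Theorems 1–3 give the following orders of $N_\infty(Mf,E)$.

| Tolerance | $d=2$ | $d\ge3$ |
|---|---|---|
| $1/2<E\le1$ | $M^2$ | $M^d$ |
| $1<E<3/2$ | $M^{3/2}$ | $M^{d-\lfloor d^2/4\rfloor/d}$ |
| $k/2<E<(k+1)/2$, $k\ge3$ | $M^{1+1/k}$ | $M^{\beta_{k,d}}$ up to a power of $\log M$ |

The table can also be read as a statement about discrepancy.

**Corollary 1.** *The table gives the order of the least number of points $p_i\in[0,1]^d$ that can carry signed integer weights $a_i$ with*
$$\Big|\sum_{p_i\le x}a_i-Mx_1\cdots x_d\Big|\le E\quad\text{for all }x\in[0,1]^d.\tag{14}$$

*Proof.* On the cube, $\mathbf 1[p\le x]=\sigma(x-p)$, so the lower bounds apply. Conversely, each cell used in Theorem 1 is almost everywhere a signed sum of $2^d$ such functions. Discard the points having a coordinate equal to 1. Then (14) extends from almost all $x$ to all $x$ by one-sided continuity. $\square$

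Finally we turn to $L^2$, the other space considered in [2]. There each table costs a variance of $1/12$.

**Theorem 4.** *Let $f\in C^{d+1}[0,1]^d$ with $\partial_{[d]}f\ne0$ almost everywhere, and let $k,q\ge1$ be integers.*

*(a) If $12E^2>k$, then $N_2(Mf,E)\le CM^{\beta_{k,d}}$.*

*(b) If $12E^2<\binom{q+d-1}{d-1}$, then every integer-valued box network with $\|G-Mf\|_2\le E$ has at least $cM^{1+1/q}$ neurons.*

*In particular, if $d=2$ and $k<12E^2<k+1$, then $N_2(Mf,E)\asymp M^{1+1/k}$.*

*Proof.* The partial derivatives of a $C^1$ function vanish almost everywhere on its zero set. So the hypothesis implies that every $\partial_Sf$ is nonzero almost everywhere.

(a) Take the functions $F_j$ of Theorem 1, with the right side of (6) at most $\varepsilon$. Let $u_1,\dots,u_{k-1}$ be independent and uniform on $[0,1]$, and let $u_k=-\sum_{j<k}u_j$. Put
$$G=\sum_j\operatorname{round}(F_j+u_j),\qquad\psi(t)=\operatorname{round}(t)-t.$$
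Then $G-\sum_jF_j=\sum_j\psi(F_j+u_j)$.

For fixed $x$, the vector $(F_j(x)+u_j)_j$ modulo 1 is uniform among the vectors with coordinate sum $\sum_jF_j(x)$ modulo 1. Hence the expected square of this error is $W(\sum_jF_j(x))$, where $W$ is a 1-periodic function that depends only on $k$ and has mean $k/12$. The function $W$ is continuous. For $k=1$ it equals $\psi^2$, and for $k\ge2$ continuity follows by dominated convergence.

Since $\nabla f\ne0$ almost everywhere, the distribution of $f$ is absolutely continuous. By the Riemann–Lebesgue lemma, $Mf$ becomes equidistributed modulo 1, so $\int W(Mf)\to k/12$. For small $\varepsilon$ and large $M$, some choice of the $u_j$ therefore gives $\|G-Mf\|_2\le E$. The neuron count is that of Theorem 1.

(b) Suppose there is a sequence $M\to\infty$ of such networks with $N=o(M^{1+1/q})$. Up to an arbitrarily small measure, the cube is a finite union of nonoverlapping closed cubes on which no $\partial_Sf$ vanishes. Increase $E$ slightly, keeping the strict inequality. Along a subsequence, one fixed cube of this family has mean square error at most $E^2$. Rescale it to $[0,1]^d$.

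Choose positive integers $m=m(M)$ with
$$M2^{-qm}\to\infty,\qquad(N+M)2^{-(q+1)m}\to0.$$
This is achieved by letting $2^mM^{-1/q}$ tend to zero slowly enough. Take $T=\{0,m,\dots,qm\}$ and $D=G-Mf$. For $r\in T^d$ with $|r|=qm$, write
$$D=B^rD+U+V,\qquad U=\sum_{s:\ r\not\le s}B^sD,\qquad V=\sum_{s\ge r,\ s\ne r}B^sD.$$
Every $s$ in the last sum has $|s|\ge(q+1)m$, so $V\to0$ in measure by Lemma 4(b). By Lemma 4(a), $e(-nU)$ is a product of $r$-flat functions of modulus 1. For each fixed integer $n\ne0$, Lemma 3 now gives
$$\int e(nB^rD)=\int e(-nMf)\,e(-nU)+o(1)\to0.$$
By Weyl's criterion, $B^rD$ becomes equidistributed modulo 1. Therefore
$$\|B^rD\|_2^2\ge\int\operatorname{dist}(B^rD,\mathbb Z)^2\to\frac1{12}.$$
There are $\binom{q+d-1}{d-1}$ choices of $r$, and the functions $B^rD$ are orthogonal components of $D$. Hence $12E^2\ge\binom{q+d-1}{d-1}$, a contradiction.

The last assertion follows from (4) with $q=k$. $\square$

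## 4. Conclusions

We have analyzed the number of box neurons that an integer network needs for an enlarged target $Mf$. For full targets, the cell-by-cell count $M^d$ is optimal up to and including the tolerance 1 of [2], and at no larger tolerance. For admissible targets and $k/2<E<(k+1)/2$, a sum of $k$ rounded tables has the optimal exponent. Extra bits, real weights and real thresholds do not lower this exponent as long as the output is an integer. For full targets it exceeds 1 at every fixed tolerance, whereas real gains achieve exponent 1.

Some questions remain. For full targets with $d\ge3$ and $k\ge3$, our lower bound loses a power of $\log M$, and we have no closed formula for $\beta_{k,d}$, although Lemma 1 gives $\beta_{k,d}-1\asymp k^{-1/(d-1)}$ for fixed $d$. At $E=3/2,2,5/2,\dots$ we know only that the complexity lies between the two neighbouring steps. In $L^2$ we have determined the exact exponents only for two inputs.
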